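# Marginal Augmentation Near Separation: One Working Parameter Removes One Slow Direction

Claude

*Autonomous unpublished manuscript*

Binary regression data are *separated* when a hyperplane has the successes on one side and the failures on the other, ties allowed. Near such data, the Albert–Chib sampler for flat-prior probit regression becomes arbitrarily slow. Van Dyk and Meng repaired it on a nearly separated lupus dataset by marginalizing a single scale parameter. This article asks which kinds of near separation can be repaired in this way. Consider any full-rank design with $n$ rows and $p\ge2$ columns, and any responses that give a proper posterior. We show that, up to factors polynomial in $n$ and one logarithm, marginal augmentation changes the relaxation time from the largest eigenvalue of the standardized posterior second-moment matrix to the *second* largest. Now fix $n$ and let the data approach a full-rank separated dataset nontangentially, at distance $\varepsilon$. The Albert–Chib relaxation time then has order $\varepsilon^{-2}$. That of marginal augmentation has exact order $1$, $\varepsilon^{-2}/\log(1/\varepsilon)$, or $\varepsilon^{-2}$, according as the cone of separating directions has dimension one, two, or more. With an intercept and one covariate, marginal augmentation has relaxation time $O(n^2)$ uniformly over all datasets with a proper posterior. No bound in terms of $n$ alone holds for the Albert–Chib sampler, or for either sampler with two or more covariates. The main tool is a Poincaré inequality for scale-invariant functions on convex subsets of an orthant, in which distance from a line replaces the diameter.

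**Key Words:** Haar measure; Kolmogorov width; Markov chain Monte Carlo; Needle decomposition; Parameter expansion; Probit regression; Spectral gap.

## 1. MARGINAL AUGMENTATION AND NEARLY SEPARATED DATA

Suppose we observe independent responses $Y_i=\pm1$ with $\Pr(Y_i=1)=\Phi(x_i^\top\beta)$, $i=1,\dots,n$, and place a flat prior on $\beta\in R^p$. Throughout, $p\ge2$ and the design matrix $X$ has rank $p$. The data are *separated* if $Y_ix_i^\top b\ge0$ for all $i$ and some $b\ne0$ (Albert and Anderson 1984). The posterior is proper exactly when they are not (Speckman, Lee, and Sun 2009).

The sampler of Albert and Chib (1993) draws latent variables $\psi_i\sim\mathrm N(x_i^\top\beta,1)$, truncated to have sign $Y_i$. It then draws $\beta\sim \mathrm N(\tilde\beta,(X^\top X)^{-1})$, where $\tilde\beta$ is the least squares coefficient of $\psi$ on $X$. Marginal augmentation treats the scale of $\psi$ as a working parameter with the Haar prior (van Dyk and Meng 2001, eq. (7.9); see also Liu and Wu 1999). The only change to the algorithm is that $\tilde\beta$ is first multiplied by $(\chi_n^2)^{1/2}/|\psi-X\tilde\beta|$. We write $T_{\rm AC}$ and $T_{\rm MA}$ for the *relaxation times* of the two chains, that is, the reciprocals of their spectral gaps.

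Van Dyk and Meng found a very large improvement on a lupus dataset that is one patient away from separation. In their Table 1, delete the noncase with IgG3 − IgG4 = 0 and IgA = 1. The line (IgG3 − IgG4) + 0.7 IgA = 0.5 then separates the other 54 patients. Their example thus raises a question that appears not to have been asked: *does marginal augmentation stay fast however close the data come to separation?*

Earlier theory does not settle this. Roy and Hobert (2007) proved that both chains are geometrically ergodic. The general comparison of Hobert and Marchev (2008) gives $T_{\rm MA}\le T_{\rm AC}$. Khare and Hobert (2011) refined such comparisons to individual eigenvalues, and Chakraborty and Khare (2017) applied the refinement to probit regression with proper priors. These results do not measure the size of the gain. Quantitative work has concentrated on the Albert–Chib chain, including its behavior for large $n$ or $p$ (Qin and Hobert 2019) and for imbalanced responses (Johndrow, Smith, Pillai, and Dunson 2019). The closest nonasymptotic results are those of Lee and Zhang (2024) and Ascolani and Zanella (2025). They hold for all responses, but require a proper normal prior and diverge as it becomes flat. In any case, no bound inherited from the Albert–Chib chain can remain finite near separation.

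We show that the answer depends on the number of directions in which the data are nearly separated. The working parameter removes the slowest direction, without being told where it is. It gains at most a logarithm on the next one, apart from powers of $n$. The slow quantity that remains is an angle. This gives a quantitative counterpart to van Dyk and Meng's observation (their Section 6.2), made for the $t$ model, that rescaling directly helped only the scale parameters.

Section 2 states the main theorem, and Sections 3 and 4 complete its proof. Sections 5 and 6 apply it to data approaching separation and to bounds that depend only on the design. Section 7 discusses limitations and open questions.

## 2. THE TWO SAMPLERS AND THE SECOND EIGENVALUE

Assume the data are not separated, so that $n>p$. The letters $c,C$ denote positive absolute constants, and $c_n,C_n$ depend only on $n$. Their values may change from line to line. For a vector $y$, we write $y_+$ and $y_-$ for its coordinatewise positive and negative parts.

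Put $\theta=(X^\top X)^{1/2}\beta$, $z_i=Y_i\psi_i$, and $a_i=Y_i(X^\top X)^{-1/2}x_i$. The matrix $A$ with rows $a_i^\top$ satisfies $A^\top A=I_p$. With $Q=I_n-AA^\top$, the joint posterior is the log-concave density

$$p(\theta,z)\propto\exp\{-\tfrac12|Qz|^2-\tfrac12|\theta-A^\top z|^2\},\qquad z\in(0,\infty)^n. \tag{2.1}$$

Absence of separation means that $|Qz|>0$ for every nonzero $z\ge0$. Hence

$$K=\{z\ge0:|Qz|\le1\}$$

is a compact convex body.

Under any density on the orthant of the form $f(|Qz|)$, polar coordinates show that $|Qz|$ and $z/|Qz|$ are independent. The first has density proportional to $r^{n-1}f(r)$, and the law of the second does not depend on $f$. Writing $R=|Qz|$ and $w=w(z)=A^\top z/|Qz|$, we obtain from (2.1)

$$\theta=Rw+Z,\qquad R\sim\chi_n,\quad Z\sim\mathrm N_p(0,I),\quad R,w,Z\text{ independent}. \tag{2.2}$$

We also use a vector $\zeta$ that is uniform on $K$. Then $w(\zeta)$ has the law of $w$ and is independent of $|Q\zeta|$, whose density is $nr^{n-1}$ on $(0,1)$.

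The Albert–Chib chain is the data augmentation chain with augmented data $z$. Marginal augmentation redraws both $R$ and $Z$ in (2.2), so it is the data augmentation chain with augmented data $w$. By Liu, Wong, and Kong (1994),

$$T_{\rm AC}=\sup_h\frac{\operatorname{var}h(\theta)}{\mathrm E\operatorname{var}(h(\theta)\mid z)},\qquad T_{\rm MA}=\sup_h\frac{\operatorname{var}h(\theta)}{\mathcal E(h)},\qquad \mathcal E(h)=\mathrm E\operatorname{var}(h(\theta)\mid w). \tag{2.3}$$

Bounded $h$ suffice in the suprema, because they are dense in $L^2$.

We measure elongation in two ways. First, let $m_1\ge\dots\ge m_p\ge1$ be the eigenvalues of

$$M=\mathrm E\,\theta\theta^\top=I+n\,\mathrm E\,ww^\top .$$

These are also the eigenvalues of $X^\top X\,\mathrm E(\beta\beta^\top\mid Y)$. Second, consider the coefficient vectors whose total sign violation is at most one, and the Kolmogorov widths of that set:

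$$H=\{b\in R^p:|(Ab)_-|\le1\},\qquad \kappa_j=\min_{\dim L=j-1}\ \max_{b\in H}\operatorname{dist}(b,L).$$

Here $L$ ranges over linear subspaces. Since $H$ contains the unit ball, $\kappa_j\ge1$. When $p=2$ we set $m_3=\kappa_3=1$.

The number $\varepsilon=1/\kappa_1=\min_{|b|=1}|(Ab)_-|$ is the operator-norm distance from $A$ to the separated matrices; the perturbation $(Ab)_-b^\top$ attains it. Thus $\kappa_1$ is a condition number in the sense of Renegar (1994). An equivalent quantity appears in the probit coreset bounds of Munteanu, Omlor, and Peters (2022).

**Theorem 1.** *For every nonseparated dataset with a full-rank design and $p\ge2$,*

$$\frac{m_1}{2n+1}\le T_{\rm AC}\le C\,m_1\log p, \tag{2.4}$$

$$\frac{c\,m_2}{\log(e\,m_2/m_3)}\le T_{\rm MA}\le C\,n\kappa_2^2\le 16C\,n^2m_2, \tag{2.5}$$

$$T_{\rm MA}\le C_n\,m_3^{(p-2)/2}\,\frac{m_2}{\log(e\,m_2)}. \tag{2.6}$$

The largest eigenvalue does not appear in (2.5). By (2.6), the logarithm in (2.5) has the correct order whenever $n$ and $m_3$ are bounded. The last inequality in (2.5) follows from the next lemma.

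**Lemma 1.** *We have $A^\top K\subset H$, and $m_j/(2n)\le\kappa_j^2\le16\,n\,m_j$ for $j=1,\dots,p$.*

**Proof:** If $z\in K$ and $b=A^\top z$, then $Ab+Qz=z\ge0$. So $|(Ab)_-|\le|Qz|\le1$, which proves the inclusion. In particular $w\in H$. For unit $v$ orthogonal to the subspace attaining $\kappa_j$, it follows that $v^\top Mv\le1+n\kappa_j^2$. The minimax principle gives $m_j\le2n\kappa_j^2$.

Conversely, let $v$ be a unit vector orthogonal to the first $j-1$ eigenvectors of $M$, and put $f(z)=v^\top A^\top z$. Then $\|f(\zeta)\|_2^2\le \mathrm E(v^\top w)^2\le m_j/n$. For $x\in K$, the vector $(1-1/n)\zeta+x/n$ is uniform on a subset of $K$ of relative volume at least $1/4$. Its image under $f$ therefore has $L^2$ norm at most $2\|f(\zeta)\|_2$. By linearity,

$$|f(x)|\le3n\|f(\zeta)\|_2\le3(nm_j)^{1/2}.$$

For $b\in H$, take $x=(Ab)_+=Ab+(Ab)_-$. Then $x\in K$ and $|A^\top x-b|\le1$, so $|v^\top b|\le4(nm_j)^{1/2}$. □

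**Proof of (2.4):** We have $\operatorname{cov}(R,R^2)=\mathrm ER$ and $\operatorname{var}R^2=2n$. Thus $n-\operatorname{var}R=(\mathrm ER)^2\le2n\operatorname{var}R$, and $\operatorname{var}R\ge n/(2n+1)$. For every unit $v$, (2.2) now gives

$$\operatorname{var}(v^\top\theta)\ge\mathrm E\operatorname{var}(v^\top\theta\mid w)=1+\operatorname{var}(R)\,\mathrm E(v^\top w)^2\ge\frac{v^\top Mv}{2n+1}. \tag{2.7}$$

Since $\operatorname{var}(v^\top\theta\mid z)=1$, the lower bound follows.

The upper bound uses a known argument; compare Chen, Chewi, Salim, and Wibisono (2022) and Klartag (2023, Lemma 3.1). Put $u=A^\top z$ and $g(u)=\mathrm E[h(\theta)\mid u]$. Then $\nabla g(u)=\mathrm E[h(\theta)Z\mid u]$, so $|\nabla g(u)|^2\le\operatorname{var}(h\mid z)$. By Klartag (2023, Theorem 1.2), every log-concave $u\in R^p$ satisfies

$$\operatorname{var}g(u)\le C\log p\,\|\operatorname{cov}u\|\,\mathrm E|\nabla g(u)|^2.$$

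Now use $\|\operatorname{cov}u\|\le m_1$ and $\operatorname{var}h=\mathrm E\operatorname{var}(h\mid z)+\operatorname{var}g(u)$. □

## 3. SCALE INVARIANCE AND THE UPPER BOUND

Call a function $G$ on $(0,\infty)^n$ *scale invariant* if it is bounded, continuously differentiable, and satisfies $G(tz)=G(z)$ for all $t>0$. Such a function has $z^\top\nabla G(z)=0$. These are the only functions that matter for marginal augmentation.

**Lemma 2.** *If $\operatorname{var}G(\zeta)\le P\,\mathrm E|\nabla G(\zeta)|^2$ for all scale-invariant $G$, then $T_{\rm MA}\le1+6nP$.*

**Proof:** For bounded $h$ and fixed $w$, put $g(w)=\mathrm E\,h(Rw+Z)$. This function is smooth. Differentiating the location of the normal density and the scale of the $\chi_n$ density gives

$$\nabla g(w)=\mathrm E[h(Rw+Z)\,RZ],\qquad w^\top\nabla g(w)=\mathrm E[h(Rw+Z)(R^2-n)].$$

The variables $RZ_1,\dots,RZ_p,R^2-n$ are centered and uncorrelated, with variances $n,\dots,n,2n$. Bessel's inequality yields

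$$|\nabla g|^2+(w^\top\nabla g)^2\le2n\operatorname{var}(h\mid w).$$

The function $G(z)=g(w(z))$ is scale invariant, and

$$\nabla G=\frac1{|Qz|}\Big\{A\nabla g-(w^\top\nabla g)\frac{Qz}{|Qz|}\Big\}.$$

The two terms in braces are orthogonal, and $\mathrm E|Q\zeta|^{-2}=n/(n-2)\le3$. By independence, $\mathrm E|\nabla G(\zeta)|^2\le6n\,\mathcal E(h)$. Finally, $\operatorname{var}h=\mathcal E(h)+\operatorname{var}G(\zeta)$. □

For arbitrary functions, Payne and Weinberger (1960) bound the Poincaré constant of a convex body by a multiple of its squared diameter. For scale-invariant functions, any one direction can be left out of the diameter. The weight $d^{1/2}$ below will be needed in Section 4.

**Lemma 3.** *Let $\eta$ be uniform on a bounded open convex set $D\subset(0,\infty)^n$. Let $d(z)$ be the distance from $z$ to a fixed line through the origin, and suppose $d\le W$ on $D$. Then every scale-invariant $G$ satisfies*

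$$\operatorname{var}G(\eta)\le C\,W^{3/2}\,\mathrm E\big[d(\eta)^{1/2}|\nabla G(\eta)|^2\big]. \tag{3.1}$$

**Proof:** We use the localization method of Payne and Weinberger (1960) and Lovász and Simonovits (1993), in the form given by Klartag (2017, Theorem 1.2). Given a bounded function with mean zero, the law of $\eta$ is a mixture of point masses and of log-concave densities on segments in $D$, under almost every one of which the function still has mean zero. Apply this to $G-\mathrm EG$. Both sides of (3.1) are then averages over the mixture, so it suffices to prove (3.1) on one segment.

*Step 1: Geometry of the segment.* Let its endpoints be $z_0,z_1$, with $|z_0|\le|z_1|$. Since $z_0^\top z_1\ge0$, each point $z=(1-a)z_0+az_1$ satisfies

$$|z|^2\ge\{(1-a)^2+a^2\}|z_0|^2\ge|z_0|^2/2.$$

Parameterize the segment by $s=\log|z-z_0|$, and write $f(s)=G(z)$. Then

$$f'(s)=(z-z_0)^\top\nabla G(z)=-z_0^\top\nabla G(z).$$

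Choose a plane through the origin that contains the segment. It has an orthonormal basis $v,v'$ with $v$ orthogonal to the fixed line, so that $|v^\top z|\le d(z)$. The distance from $z_0$ to the line spanned by $z$ is

$$\frac{|(v^\top z_0)(v'^\top z)-(v'^\top z_0)(v^\top z)|}{|z|}\le\delta:=|v^\top z_0|+\sqrt2\,|v^\top z|.$$

Because $\nabla G(z)\perp z$, we have $|f'|\le\delta|\nabla G|$.

Put $\omega=\min\{1,|v^\top z|/|v^\top z_0|\}^{1/2}$, with $\omega=1$ if $v^\top z_0=0$. Then $\delta\le3W$ and $\delta\omega^2\le3d(z)$, so

$$\omega\,f'^2\le9\,W^{3/2}d(z)^{1/2}|\nabla G(z)|^2. \tag{3.2}$$

Since $v^\top z$ is affine in $e^s$, either $\omega\equiv1$ or $\omega(s)=\min\{1,|1-e^{s-s_*}|\}^{1/2}$ for some $s_*$. In both cases $\int_{-\infty}^\infty(\omega^{-1}-1)\,ds\le C$. Hence, for every $s$,

$$\int e^{-|s-t|/2}\,\omega(t)^{-1}dt\le C. \tag{3.3}$$

*Step 2: A one-dimensional inequality.* The variable $\tau=|z-z_0|$ has a log-concave density $q$, and therefore a nondecreasing hazard rate. Its distribution function satisfies

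$$F\le-\log(1-F)\le\tau q/(1-F).$$

From now on regard $F$ as a function of $s$, with density $\varrho=\tau q$. We have shown that $\varrho\ge F(1-F)$, so $\operatorname{logit}F$ has derivative at least one. For $s<t$,

$$\begin{aligned}[F(s)\{1-F(t)\}]^2&=F(s)\{1-F(s)\}\,F(t)\{1-F(t)\}\,e^{\operatorname{logit}F(s)-\operatorname{logit}F(t)}\\&\le\varrho(s)\varrho(t)\,e^{-(t-s)}.\end{aligned}$$

Write the variance as half the mean squared difference of two independent copies, and put $\phi=|f'|\varrho^{1/2}$. Then

$$\begin{aligned}\operatorname{var}f&\le\iint F(s\wedge t)\{1-F(s\vee t)\}|f'(s)f'(t)|\,ds\,dt\\&\le\iint e^{-|s-t|/2}\phi(s)\phi(t)\,ds\,dt .\end{aligned}$$

Now use $2\phi(s)\phi(t)\le\phi(s)^2\omega(s)/\omega(t)+\phi(t)^2\omega(t)/\omega(s)$ together with (3.3). This gives $\operatorname{var}f\le C\int\omega f'^2\varrho\,ds$, and (3.2) completes the proof. □

**Proof of the upper bound in (2.5):** Let $L$ be a line attaining $\kappa_2$, and put $d(z)=\operatorname{dist}(z,AL)$. By Lemma 1, every $z\in K$ satisfies

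$$d(z)^2=\operatorname{dist}(A^\top z,L)^2+|Qz|^2\le W^2,\qquad W=\sqrt2\,\kappa_2. \tag{3.4}$$

Lemma 3 shows that Lemma 2 applies with $P=CW^2$. □

## 4. A SLOW ANGLE AND A SHARP LOGARITHM

Rescaling leaves the direction of $w$ unchanged, so only the unit-variance noise can turn it. If the posterior is long in two directions, the angle between them is therefore slow. The chain gains something from its visits near the origin, where a unit step turns the angle further. In a plane, each dyadic range of distances from the origin can contribute equally, and this is the source of the logarithm.

**Lemma 4.** *If $y$ has a log-concave density on $R^2$ or $R^3$ and $\mathrm E\,yy^\top=I$, then that density is at most $C$ on the ball $|x|\le1/4$.*

**Proof:** In these dimensions, a log-concave density with mean zero and identity covariance is at most $Ce^{-c|x|}$ (Kim and Samworth 2016, Theorem 2). Put $\mu=\mathrm Ey$. The covariance $\Sigma=I-\mu\mu^\top$ has determinant $\sigma^2=1-|\mu|^2$. So the density of $y$ is at most $C\sigma^{-1}\exp\{-c|\Sigma^{-1/2}(x-\mu)|\}$, which is bounded if $\sigma\ge1/2$. Otherwise $|\mu|>3/4$, and $|\Sigma^{-1/2}(x-\mu)|\ge1/(2\sigma)$ on the ball. The expression is again bounded. □

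**Proof of the lower bound in (2.5):** Since $T_{\rm MA}\ge1$, we may assume $m_2\ge2$. Use coordinates in which $M=\operatorname{diag}(m_1,\dots,m_p)$, and set

$$S\theta=\big(\theta_1/\sqrt{m_1},\ \theta_2/\sqrt{m_2},\ \theta_3/\sqrt{m_2}\big),$$

omitting the last entry if $p=2$. Choose a unit vector $v$, supported on the first two entries, that is orthogonal to $\mathrm E(S\theta/|S\theta|)$. Then $h(\theta)=v^\top S\theta/|S\theta|$ has mean zero.

The variable $v^\top S\theta$ is log-concave with second moment one. Its first absolute moment is therefore at least $c$, by the equivalence of moments of log-concave variables (Borell 1974). Also $\mathrm E|S\theta|^2\le3$. By Cauchy–Schwarz,

$$\operatorname{var}h\ge(\mathrm E|v^\top S\theta|)^2/\mathrm E|S\theta|^2\ge c .$$

Put $u=Rw=\theta-Z$ and $V=\sqrt{m_2}\,|Su|$. The value $h(u)$ depends only on $w$, and

$$|h(\theta)-h(u)|\le2\min\{1,|SZ|/|Su|\}.$$

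Since $Z$ is independent of $u$ and $\mathrm E|SZ|^2\le3/m_2$,

$$\mathcal E(h)\le\mathrm E\{h(\theta)-h(u)\}^2\le12\,\mathrm E\min(1,V^{-2})=24\int_1^\infty t^{-3}\Pr(V\le t)\,dt. \tag{4.1}$$

The vector $u=A^\top z$ is log-concave with second-moment matrix $M-I$. Put $y_j=u_j/\sqrt{m_j-1}$. On $\{V\le t\}$ we have $|(y_1,y_2)|\le t\sqrt{2/m_2}$. Lemma 4 gives $\Pr(V\le t)\le Ct^2/m_2$; the bound is trivial if the radius exceeds $1/4$.

If $1\le t\le\sqrt{m_3}/8$, the same event also forces $|(y_1,y_2,y_3)|\le t\sqrt{2/m_3}<1/4$. In that range Lemma 4 gives $\Pr(V\le t)\le Ct^3/(m_2\sqrt{m_3})$. Thus, for all $t\ge1$,

$$\Pr(V\le t)\le C\min\Big\{1,\ \frac{t^2}{m_2},\ \frac{t^3}{m_2\sqrt{m_3}}\Big\}.$$

Splitting (4.1) at $\sqrt{m_3}$ and $\sqrt{m_2}$ yields $\mathcal E(h)\le C\log(e\,m_2/m_3)/m_2$. □

To show that the chain really gains the logarithm, we apply Lemma 3 to shrunken copies of $K$ and average over their sizes.

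**Proof of (2.6):** Take $d$ and $W$ from (3.4). Let $\xi$ be uniform on the cube $B=(0,n^{-1/2})^n\subset K$, independently of $\zeta$. For $0<r\le1$ put $\zeta_r=r\zeta+(1-r)\xi\in K$. We claim that, for every $f\ge0$,

$$\mathrm Ef(\zeta_r)\le\Lambda r^{-2}\,\mathrm Ef(\zeta),\qquad\Lambda=C_n\kappa_3^{p-2}. \tag{4.2}$$

For $r\ge1/2$, the density of $\zeta_r$ is at most $2^n/\operatorname{vol}K$. For $r<1/2$, its value at $x$ is at most

$$\Pr(|\zeta-x/r|\le1/r)/\operatorname{vol}\{(1-r)B\}.$$

By Lemma 1, $K$ lies in the orthogonal product of a plane, a $(p-2)$-dimensional ball of radius $\kappa_3$, and an $(n-p)$-dimensional unit ball. So $K$ meets any ball of radius $1/r$ in volume at most $C_nr^{-2}\kappa_3^{p-2}$. This proves (4.2).

Let $G$ be scale invariant, and put $\mathcal I=\mathrm E|\nabla G(\zeta)|^2$. We have

$$r\,\frac{d}{dr}G(\zeta_r)=(\zeta_r-\xi)^\top\nabla G(\zeta_r)=-\xi^\top\nabla G(\zeta_r).$$

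Since $|\xi|\le1$, Minkowski's inequality and (4.2) give $\|G(\zeta)-G(\zeta_r)\|_2\le(\Lambda\mathcal I)^{1/2}/r$.

For $1/W\le r\le1$ we have $d(\zeta_r)\le rW+1\le2rW$. Apply Lemma 3 conditionally on $\xi$, and then (4.2):

$$\begin{aligned}\operatorname{var}G(\zeta)&\le2\,\mathrm E\operatorname{var}\{G(\zeta_r)\mid\xi\}+2\Lambda\mathcal I/r^2\\&\le C\Lambda W^2\,\mathrm E\Big[\Big(\frac{d(\zeta)}{rW}\Big)^{1/2}1\{d(\zeta)\le2rW\}\,|\nabla G(\zeta)|^2\Big]+2\Lambda\mathcal I/r^2 .\end{aligned}$$

Integrate against $dr/r$ over $[1/W,1]$. The factor multiplying $|\nabla G(\zeta)|^2$ inside the expectation integrates to at most $2\sqrt2$, and $r^{-2}$ integrates to at most $W^2/2$. Hence

$$\log W\cdot\operatorname{var}G(\zeta)\le C\Lambda W^2\mathcal I .$$

Since $W\ge\sqrt2$, Lemmas 1 and 2 give (2.6). □

## 5. APPLICATION: APPROACHING A SEPARATED DATASET

### 5.1 THREE REGIMES

Fix $n$, $p$, and the responses. Let nonseparated designs $X$ converge to a separated design $X_0$ of full rank, and let $k\ge1$ be the dimension of the cone $\{b:Y_ix_{0i}^\top b\ge0\text{ for all }i\}$. Call the approach *nontangential* if $\|X-X_0\|=O(\varepsilon)$, where $\varepsilon=1/\kappa_1$ is the distance to separation. This says that, up to a constant, $X_0$ is as close as any separated design. In this section, implied constants may depend on the sequence.

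**Theorem 2.** *Along any nontangential approach, $T_{\rm AC}\asymp\varepsilon^{-2}$ and*

$$T_{\rm MA}\asymp\begin{cases}1,&k=1,\\ \varepsilon^{-2}/\log(1/\varepsilon),&k=2,\\ \varepsilon^{-2},&k\ge3.\end{cases}$$

**Proof:** By Theorem 1 and Lemma 1, it suffices to show that $\kappa_j\asymp1/\varepsilon$ for $j\le k$ and $\kappa_j=O(1)$ for $j>k$. The matrix $A$ is a smooth function of $X$ near $X_0$, so $\delta=\|A-A_0\|$ satisfies $\varepsilon\le\delta=O(\varepsilon)$. Let $\mathcal C=\{b:A_0b\ge0\}$, and let $L_0$ be its span.

Choose linearly independent unit vectors $b_1,\dots,b_k\in\mathcal C$. Each $b_i/\delta$ belongs to $H$. Any $(k-1)$-dimensional subspace is orthogonal to some unit $v\in L_0$, and $\max_i|v^\top b_i|$ is bounded away from zero over such $v$. Hence $1/\varepsilon=\kappa_1\ge\kappa_k\gtrsim1/\varepsilon$.

Suppose now that $k<p$. Let $J$ index the rows of $A_0$ that vanish on $\mathcal C$. Some $b_*\in\mathcal C$ makes all the other rows strictly positive. If $v\perp L_0$ and $A_{0,J}v\ge0$, then $v+tb_*\in\mathcal C$ for large $t$, which forces $v=0$. By compactness, $|(A_{0,J}v)_-|\gtrsim|v|$ on $L_0^\perp$. If $b\in H$ has component $v$ in $L_0^\perp$, then

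$$|v|\lesssim|(A_{0,J}b)_-|\le1+\delta|b|\le1+\delta/\varepsilon .$$

Thus $\kappa_{k+1}=O(1)$. □

### 5.2 EXAMPLES OF EACH REGIME

Take an intercept and $k$ covariates. Place successes at the origin and at the $k$ coordinate unit vectors, and one failure at $(t,\dots,t)$, with $t\downarrow0$. In the limit, a separating vector has zero intercept and nonnegative slopes, so the cone has dimension $k$.

The positive weights $\lambda=(1-kt,t,\dots,t,1)$ satisfy $A^\top\lambda=0$. For any $\lambda\ge0$ with this property and any $b\in H$,

$$\sum_i\lambda_i|a_i^\top b|=2\sum_i\lambda_i(a_i^\top b)_-\le2|\lambda|. \tag{5.1}$$

Here this gives $|b|=|Ab|=O(1/t)$. So the data are not separated, and the approach is nontangential. Repeating a success and dividing its weight among the copies gives examples for every $n\ge k+2$.

## 6. APPLICATION: GUARANTEES FROM THE DESIGN ALONE

### 6.1 THE WORST RESPONSES FOR A GIVEN DESIGN

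Let $\ell_r$ be the smallest eigenvalue among all $r\times r$ principal submatrices of the hat matrix $X(X^\top X)^{-1}X^\top$. It is small when some $r$ standardized rows are nearly dependent, and $\ell_1$ is the smallest leverage. In these terms, marginal augmentation replaces $p$ by $p-1$.

**Theorem 3.** *Let $X$ have full rank, with $n>p\ge2$, and take maxima over all nonseparated response vectors $Y$.*

*(a) If $\ell_{p-1}>0$, then $\max_YT_{\rm MA}\le Cnp/\ell_{p-1}$.*

*(b) If $\ell_p>0$, then*

$$\frac{c_n}{\ell_p}\le\max_YT_{\rm AC}\le\frac{C_n}{\ell_p},\qquad\max_YT_{\rm MA}\ge\frac{c_n}{\ell_{p-1}\log(e/\ell_{p-1})}.$$

**Proof:** Results A.1 and A.2 in the Appendix compare $\kappa_j^2$ with $1/\ell_{p-j+1}$. Apply them with $j=1,2$, and use Lemma 1 and Theorem 1. □

### 6.2 SIMPLE PROBIT REGRESSION

**Corollary 1.** *Consider all nonseparated, full-rank datasets of size $n>p$ whose design includes an intercept. With one covariate, $\sup T_{\rm MA}\le Cn^2$ and $\sup T_{\rm AC}=\infty$. With two or more covariates, both suprema are infinite.*

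**Proof:** An intercept forces $\ell_1\ge1/n$, so the finite bound is Theorem 3(a). The infinite suprema follow from Theorem 2 and the examples of Section 5.2. □

The guarantee does not depend on a carefully chosen starting value. Start from $\theta^{(0)}\sim\mathrm N_p(0,I)$, with density $\varphi$, and let $\pi$ be the posterior density. The likelihood is at most one, and at least half the posterior mass lies in $|\theta|^2\le2pm_1$. Hence the normalizing constant is at most $(Cm_1)^{p/2}$. Using $1/\Phi(x)\le Ce^{3x^2/4}$ and $|A\theta|=|\theta|$, we get

$$\int\varphi^2/\pi\le C^nm_1^{p/2}.$$

After $t$ iterations, the total variation error is therefore at most $e^{-t/T_{\rm MA}}C^nm_1^{p/4}$. By Lemma 1, $m_1\le2n/\varepsilon^2$. With an intercept and one covariate, $O(n^2\{n+\log(1/\varepsilon)\})$ iterations thus reach any fixed accuracy.

## 7. CAUTIONS AND FURTHER QUESTIONS

### 7.1 LIMITATIONS

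A familiar diagnostic cannot detect the unbounded slowdown found here. By (2.7), under marginal augmentation the stationary lag-one autocorrelation of every linear function of $\beta$ is at most $2n/(2n+1)$. In the four-observation example with $k=2$, it never exceeds $8/9$, although $T_{\rm MA}\to\infty$. The linear autocorrelation criterion in van Dyk and Meng's equation (2.3) can therefore understate the relaxation time by an arbitrary factor. The proof in Section 4 suggests also monitoring the standardized angle between the first two principal coordinates.

The nontangential condition in Theorem 2 cannot be dropped. Take the signed rows $Y_ix_i$ to be $(1,0,0)$, $(t,\pm1,0)$, and $(-t^2,0,\pm1)$. These data are not separated, and their limit as $t\downarrow0$ has $k=1$. Yet both vectors $\beta=(t^{-2},\pm t^{-1},0)/2$ have total sign violation below one. Hence $\kappa_2\to\infty$, and so $T_{\rm MA}\to\infty$. Theorem 1 still applies to such sequences.

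All the results concern the flat prior. We have not optimized the powers of $n$, and the constants $C_n$ may grow very quickly. The orders in Theorem 2 are exact for fixed $n$ only.

### 7.2 OPEN PROBLEMS

We do not know the exact worst-case order in $n$ for simple probit regression. When $1\ll m_3\ll m_2$, Theorem 1 can leave a logarithmic factor undetermined. It would also be useful to know how many slow directions are removed by the matrix-valued working parameters that van Dyk and Meng use for mixed-effects models. The argument given here would need a version of Lemma 3 for functions invariant under a larger group.

## APPENDIX: TECHNICAL DETAILS FOR SECTION 6

### I. AN UPPER BOUND FOR ALL RESPONSES

The principal submatrices of $AA^\top$ have the same eigenvalues as those of the hat matrix. Thus $|A^\top\mu|^2\ge\ell_r|\mu|^2$ whenever $\mu$ has at most $r$ nonzero entries.

**Result A.1.** For nonseparated data and $1\le j\le p$, we have $\ell_{p-j+1}\,\kappa_j^2\le4(j+1)^2p$.

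**Proof:** No $b$ has $Ab>0$. By Gordan's theorem of the alternative, some nonzero $\lambda\ge0$ satisfies $A^\top\lambda=0$. Choose one with minimal support. Every solution of $A^\top\mu=0$ supported there is then a multiple of $\lambda$.

Let $\Gamma=\operatorname{diag}(\lambda)A$, and let $s$ be the $j$th smallest of its $p$ singular values. Let $L\subset N$ be the spans of the right singular vectors for the smallest $j-1$ and the smallest $j$ singular values. For $b\in H$, (5.1) gives $s\operatorname{dist}(b,L)\le|\Gamma b|\le2|\lambda|$. Hence

$$s\kappa_j\le2|\lambda|. \tag{A.1}$$

Consider the pointed cone of all $\mu\ge0$ that are supported within the support of $\lambda$ and satisfy $A^\top\mu\in N$. It contains $\lambda$ and has dimension at most $j+1$. It is cut out by $p-j$ equations, so its extreme vectors have at most $p-j+1$ nonzero entries.

By Carathéodory's theorem, $\lambda$ is a sum of at most $j+1$ extreme vectors. One of them satisfies $0\le\mu\le\lambda$ and $|\mu|\ge|\lambda|/(j+1)$. For every unit $b\in N$,

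$$b^\top A^\top\mu\le\sum_{i:\mu_i>0}\lambda_i|a_i^\top b|\le\sqrt p\,|\Gamma b|\le\sqrt p\,s .$$

Since $A^\top\mu\in N$, it follows that $\ell_{p-j+1}^{1/2}|\lambda|/(j+1)\le|A^\top\mu|\le\sqrt p\,s$. Combine this with (A.1). □

### II. RESPONSES THAT ATTAIN THE BOUND

**Result A.2.** If $n>p$, $\ell_p>0$, and $1\le j\le p$, then some nonseparated response vector has $\kappa_j^2\ge c_n/\ell_{p-j+1}$.

**Proof:** Every $p$ rows of $X$ are independent, so any $p+1$ rows satisfy a linear relation with no zero coefficient. Giving those rows the signs of these coefficients as responses rules out separation, whatever the other responses are. Put $\sigma=\ell_{p-j+1}^{1/2}$. Since $\kappa_j\ge1$, we may assume $\sigma\le1/2$.

Let $J$ be a set of $p-j+1$ rows attaining $\ell_{p-j+1}$. There is a $j$-dimensional subspace $N$, not depending on the responses, on which $|A_Jb|\le\sigma|b|$. On $N$ the other rows satisfy $|A_{J^c}b|^2\ge3|b|^2/4$.

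By the Cauchy–Binet formula, some set $J'\subset J^c$ of $j$ rows has determinant at least $c_n$ in absolute value on $N$. The restriction of $A_{J'}$ to $N$ has norm at most one, so its inverse has norm at most $C_n$. Every sign pattern of these $j$ rows therefore occupies volume at least $c_n$ in the unit ball of $N$.

Choose the responses on $J\cup J'$ to rule out separation, as above. By the pigeonhole principle, the remaining responses can be chosen so that

$$D=\{b\in N:|b|\le1,\ A_{J^c}b\ge0\}$$

has $j$-dimensional volume at least $2^{-n}c_n$. By construction, $D/\sigma\subset H$.

Some unit $v\in N$ is orthogonal to the subspace attaining $\kappa_j$. Then $|v^\top b|\le\sigma\kappa_j$ on $D$, so $D$ has volume at most $2^j\sigma\kappa_j$. Comparing the two volume bounds gives $\sigma\kappa_j\ge c_n$. □
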